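# The Curse of Dimensionality in Local Constrained Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local constrained Bayesian optimization (LCBO) has a bound on the Karush–Kuhn–Tucker (KKT) residual that is polynomial in the dimension $d$. The bound assumes that the constraints are sampled from a Gaussian process (GP) and also satisfy a regularity inequality. We determine the cost of imposing both. On the unit cube the inequality holds with probability $\exp(-e^{(1+o(1))\Lambda})$ for an explicit exponent $\Lambda$. At any fixed lengthscale, $\Lambda$ has order $d$ for the RBF kernel and $\sqrt d$ for the Matérn-5/2 kernel. Conditionally on the inequality, the constraints have Lipschitz constant $e^{\Omega(\Lambda)}$, and LCBO with its prescribed step sizes and local queries needs $e^{\Omega(\Lambda)}$ evaluations. Nor can the inequality be dropped. We give a box on which $d/2$ GP constraints are feasible with high probability, yet every algorithm needs $e^{\Omega(d)}$ (RBF) or $e^{\Omega(\sqrt d)}$ (Matérn) evaluations to find a nearly feasible point.

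## 1 Introduction

Bayesian optimization (BO) is a standard tool for expensive black-box problems, many of which have black-box constraints. For a fixed kernel, guarantees for global constrained BO deteriorate exponentially with the dimension (Lu & Paulson, 2022). Local methods aim only for a stationary point, and without constraints this yields polynomial bounds (Wu et al., 2023).

Jing, Fan, Ng and Hu (2026) carried this approach over to constrained problems. For a fixed number of constraints, they bound the squared stationarity residual of their algorithm, LCBO, by $\tilde O(d^{7/6}n^{-1/6})$ after $n$ evaluations. Their analysis combines a GP prior (their Assumption 5.1) with a regularity inequality from nonlinear programming (their Assumption 5.3).

Each assumption is familiar, but the two interact. Under a GP prior, regularity is a random event, and conditioning on it changes the law of the constraints. We show that this interaction limits the polynomial guarantee to long lengthscales. Our contributions are the following.

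- We find the probability of the regularity event, with the exact leading constant in the second exponent. For the RBF kernel with unit lengthscale on $[0,1]^d$, it is $\exp(-(1.244\ldots)^{d+o(d)})$. The answer is the same if regularity is required only near the feasible set.
- We prove that regular samples are exponentially ill-conditioned. As a result, LCBO with its prescribed steps and local queries can stall for $e^{\Omega(\Lambda)}$ evaluations while all its assumptions hold.
- We prove a lower bound for all algorithms when regularity is dropped. It uses the same zero-mean priors, with half as many constraints as variables.

Formally, the problem is
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad c(x)=0,$$
with $\mathcal X\subset\mathbb R^d$ compact and convex and $c=(c_1,\dots,c_m)$. One evaluation returns all $m+1$ values at a point, each with independent $\mathcal N(0,\sigma^2)$ noise. The level $\sigma>0$ is fixed.

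**Remark 1.1.** The proof of Jing et al. bounds by $\delta$ the probability that the constraints are regular and the residual bound fails. This is informative only if $\delta$ is smaller than the probability of regularity. We therefore study the prior conditioned on regularity.

## 2 Related Work

**Local Bayesian Optimization.** LCBO builds on GIBO (Müller et al., 2021) and its analysis by Wu et al. (2023). Von Rohr et al. (2026) sharpen the unconstrained gradient-error bounds and prove a lower bound on that error. Hvarfner et al. (2024) recommend lengthscales of order $\sqrt d$ on modeling grounds, and our threshold for LCBO is within logarithmic factors of this scale. The regularity inequality is used in Sahin et al. (2019) and Alacaoglu & Wright (2024), where the constraint functions are fixed.

**Lower Bounds and Random Equations.** The lower bounds of Scarlett et al. (2017) concern global optimization of worst-case functions. Montanari & Subag (2023) analyze first- and second-order algorithms for Gaussian systems of equations on the sphere. We know of no earlier superpolynomial lower bound for KKT residuals under the standard GP priors.

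**Rare Events of Gaussian Fields.** The principle that capacity governs the cost of keeping a Gaussian field positive, and that conditioning pushes the field upward, is known as entropic repulsion. It appears in Bolthausen et al. (1995) for the lattice free field. Adler et al. (2014) and Feldheim et al. (2026) develop it for continuous fields, and holes in the set of critical points are the subject of arXiv:2612.12353. We borrow this principle and the use of the equilibrium potential as a shift. Here the dimension grows and the conditioning event is not convex. Its sample paths have no prescribed sign, so we prove repulsion by complex analysis.

## 3 Preliminaries

### 3.1 Gaussian Process Fundamentals

We measure distance in lengthscales. The covariance is $k(\|x-y\|)$, where
$$k(r)=e^{-r^2/2}\ \ \text{(RBF)}\qquad\text{or}\qquad k(r)=\big(1+\sqrt5r+\tfrac53r^2\big)e^{-\sqrt5r}\ \ \text{(Matérn)}.$$
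Both kernels have the form $k(r)=\mathbb E\,e^{-Sr^2/2}$, with $S=1$ and $S=5/\chi^2_5$ respectively. Let $G\sim\mathcal N(0,I_d)$ be independent of $S$. The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions
$$g(x)=\mathbb E\big[\xi(S,G)\,e^{\mathrm i\sqrt S\langle G,x\rangle}\big],\tag{1}$$
and $\|g\|_{\mathcal H}^2$ is the least value of $\mathbb E|\xi|^2$ among such representations. For vector-valued $g$ we sum the squared norms of the components.

### 3.2 Notations and Definitions

We write $\nabla c$ for the $m\times d$ Jacobian, $N_{\mathcal X}$ for the normal cone, and $P_{\mathcal X}$ for the projection. Matrix norms are spectral. Asymptotic notation refers to $d\to\infty$. The KKT residuals are
$$r_s(x,\lambda)=\operatorname{dist}^2\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\big),\qquad r_f(x)=\|c(x)\|^2 .$$

In our units, the unit cube with lengthscale $\ell$ is $[-b,b]^d$ with $b=1/(2\ell)$. Its circumradius is $R=b\sqrt d$.

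**Definition 3.1 (Regularity event).** Given $\gamma>0$ and $\tau\in(0,\infty]$, let $\mathcal R$ be the event that $c$ has a zero in $\mathcal X$ and
$$\operatorname{dist}\big(\nabla c(x)^\top c(x),\,-N_{\mathcal X}(x)\big)\ge\gamma\|c(x)\|\quad\text{for all }x\in\mathcal X\text{ with }\|c(x)\|\le\tau.\tag{2}$$

Jing et al. require this inequality along arbitrary sequences, which is the case $\tau=\infty$. A zero then exists automatically, since the left side vanishes at a minimizer of $\|c\|$.

**Definition 3.2 (Capacity exponent).** Let $1/\kappa$ be the minimum of $\iint e^{-(s-t)^2/2}\,\nu_1(ds)\nu_1(dt)$ over probability measures $\nu_1$ on $[-b,b]$. Set
$$\Lambda=d\log\kappa\ \ \text{(RBF)},\qquad\Lambda=\sqrt{10}\,R\ \ \text{(Matérn)}.$$
For $b\le1$ we have $\kappa=2/(1+e^{-2b^2})$ (Appendix A.1).

## 4 The LCBO Algorithm

At iteration $j$, LCBO evaluates a nonempty batch of points and forms the posterior means $\mu^f$ and $\mu^c$ under the GP prior. It then sets
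$$x^{(j+1)}=P_{\mathcal X}\Big(x^{(j)}-\eta_j\big[\nabla\mu^f+\rho_j(\nabla\mu^c)^\top\mu^c\big](x^{(j)})\Big).\tag{3}$$
The prescribed parameters are $\rho_j=j^{1/4}$ and $\eta_j=j^{-1/2}/(2L)$, where the smoothness bound $L$ is at least $\max_{\mathcal X}\|\nabla c\|^2$. The guarantee of Jing et al. takes effect after $70(L/\gamma^2)^{4/3}$ iterations.

Their implementation also confines each batch to a small box around the iterate. We call a run *$\beta$-local* if every query, including any initial data, is within distance $\beta R$ of the current iterate.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Prior).** The functions $f,c_1,\dots,c_m$ are independent zero-mean GPs, all with the RBF kernel or all with the Matérn kernel.

**Assumption 5.2 (Domain and parameters).** The domain is $\mathcal X=[-b,b]^d$, and $m\ge1$ is fixed. The lengthscale $\ell\le\sqrt d$ is fixed or tends to infinity. The quantities $\gamma$, $1/\gamma$ and $1/\tau$ are bounded by a fixed power of $d$.

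### 5.2 Main Results

All proofs are in Appendix A.

**Theorem 5.3 (Probability of regularity).** *Under Assumptions 5.1 and 5.2:*

1. *$\log(1/\mathbb P(\mathcal R))\le d^{O(1)}e^{\Lambda}$.*
2. *If $\Lambda/\log d\to\infty$, then $\mathbb P(\mathcal R)=\exp\big(-e^{(1+o(1))\Lambda}\big)$.*

A typical sample has nearly singular zeros in most small subcubes. Removing all of them requires a shift of squared $\mathcal H$-norm about $e^\Lambda$.

By Remark 1.1, the terms in $\log(1/\delta)$ in the LCBO bound must therefore be exponentially large in $\Lambda$. One might hope to avoid this with better tail estimates. The next theorem shows that the true constants are also exponentially large. Write $\mathbb Q=\mathbb P(\,\cdot\mid\mathcal R)$.

**Theorem 5.4 (Regular samples are ill-conditioned).** *Suppose Assumptions 5.1 and 5.2 hold and $\Lambda/\log d\to\infty$. There is a constant $a>0$ such that, with $\mathbb Q$-probability $1-o(1)$,*
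$$\max_{\mathcal X}\|\nabla c\|\ge e^{a\Lambda}\qquad\text{and}\qquad\min_{\mathcal X}\|\nabla c\|\le e^{o(\Lambda)}.$$

For $\tau=\infty$, any constant $\gamma$ that is valid in (2) is at most $\min_{\mathcal X}\|\nabla c\|$, because $c\ne0$ on a dense set almost surely. Hence $L/\gamma^2\ge e^{(2a-o(1))\Lambda}$. This remains true if the best $L$ and $\gamma$ are chosen for each sample, or if $c$ is rescaled.

**Theorem 5.5 (Lower bound for LCBO).** *Under the conditions of Theorem 5.4, there are a constant $\beta>0$ and a deterministic $x^{(1)}\in\mathcal X$ such that the following holds with $\mathbb Q$-probability $1-o(1)$. Consider any $\beta$-local run of (3) from $x^{(1)}$ with at most $e^{\beta\Lambda}$ evaluations and with*
$$0\le\eta_j\le\big(\max_{\mathcal X}\|\nabla c\|\big)^{-2},\qquad0\le\rho_j\le e^{\beta\Lambda}.$$
*Then every iterate satisfies*
$$r_s(x^{(j)},\lambda)\ge d/2\qquad\text{for all }\|\lambda\|\le e^{a\Lambda/2}.$$
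*The multipliers $\rho_jc(x^{(j+1)})$ used by Jing et al. lie in this range. The same conclusion holds for $e^{\beta\Lambda}$ iterations with exact values and gradients.*

**Remark 5.6.** The constants of Jing et al. are polynomial in $d$, $1/\gamma$ and $\log(1/\delta)$. Apply their bound with $\delta\,\mathbb P(\mathcal R)$ in place of $\delta$, for $\tau=\infty$. By Theorem 5.3(1), this gives a guarantee under $\mathbb Q$ that is polynomial in $d$ and $e^\Lambda$. Their guarantee is thus polynomial when $\Lambda=O(\log d)$ and superpolynomial when $\Lambda/\log d\to\infty$. On the unit cube this reads as follows.

| Kernel | $\Lambda$, for $\ell\ge1/2$ | Polynomial range |
|---|---|---|
| RBF | $d\log\dfrac{2}{1+e^{-1/(2\ell^2)}}$ | $\ell=\Omega(\sqrt{d/\log d})$ |
| Matérn-5/2 | $\sqrt{5d/2}\,/\,\ell$ | $\ell=\Omega(\sqrt d/\log d)$ |

Finally, no algorithm has a polynomial guarantee on general convex domains once regularity is dropped.

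**Theorem 5.7 (Lower bound for all algorithms).** *There are constants $C_0,a_0>0$ with the following property. Suppose Assumption 5.1 holds, with $d=4p$, $m=2p$ and*
$$\mathcal X=[0,1]^p\times[0,C_0/d]^{3p}.$$

1. *With probability $1-o(1)$, $c$ has a zero in $\mathcal X$.*
2. *Let a randomized adaptive algorithm make $n$ evaluations anywhere in $\mathbb R^d$ and return $\hat x\in\mathcal X$. If $n\le e^{a_0d}$ (RBF) or $n\le e^{a_0\sqrt d}$ (Matérn), then $r_f(\hat x)>1$ with probability $1-o(1)$.*

Equivalently, the domain is the unit cube, with lengthscale $1$ in a quarter of the coordinates and $d/C_0$ in the rest. This theorem involves no conditioning.

## 6 Conclusion

With a fixed number of constraints on the cube, the capacity exponent $\Lambda$ controls the probability of regularity, the condition number of regular samples, and the cost of LCBO with its prescribed steps. The polynomial guarantee requires a lengthscale within logarithmic factors of $\sqrt d$, or longer.

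Theorem 5.5 concerns step sizes tied to the global smoothness constant. It does not cover the normalized steps in the experiments of Jing et al. Theorem 5.7 covers every algorithm, but uses many constraints. Neither rules out a polynomial guarantee for a few constraints on the cube under the unconditioned prior. Such a guarantee could not rest on (2), even restricted to a polynomially small $\tau$.

## A Proofs of the Main Theorems

Throughout, $d$ is large, and $C$ denotes a constant independent of $d$ that may change from line to line.

Sections A.1–A.5 use Assumptions 5.1 and 5.2. They also assume $\Lambda/\log d\to\infty$, except in Lemmas A.1 and A.6 and the proof of Theorem 5.3(1). Powers of $d$ are then $e^{o(\Lambda)}$. Note that $\Lambda\asymp R^2$ for the RBF kernel and $\Lambda\asymp R$ for the Matérn kernel.

### A.1 Properties of the Gaussian Process and Its Hilbert Space

For scalar or vector-valued $g$, put
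$$[g](x)=\sum_i\big(|g_i(x)|+\|\nabla g_i(x)\|+\|\nabla^2g_i(x)\|\big).$$

**Lemma A.1.** *With probability $1-o(1)$, we have $[f]\le d$ and $[c]\le d$ on the ball $\mathbb B=\{\|x\|\le4R\}$.*

*Proof.* Consider $\partial_v^qf(x)$ for $q\le2$, indexed by $x\in\mathbb B$ and unit vectors $v$. The spectral measure is the law of $\sqrt S\,G$, and $\mathbb ES^{9/4}<\infty$. Since $1-\cos t\le2|t|^{1/2}$, these processes are $1/4$-Hölder in $L^2$. Their Hölder constants and variances are bounded independently of $d$. Dudley's entropy bound and the Borell–TIS inequality (Adler & Taylor, 2007) bound their suprema by $C\sqrt{d\log d}$ with probability $1-o(1)$. The same applies to each $c_i$. ∎

We regard $c$ as a Gaussian element of $C^2(\mathbb B;\mathbb R^m)$ and use two standard facts (Ledoux, 1996).

- **Borell's inequality.** If $\mathbb P(c\in\mathcal G)\ge1/2$, then with probability at least $1-e^{-t^2/2}$ we can write $c=u+g$ with $u\in\mathcal G$ and $\|g\|_{\mathcal H}\le t$.
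- **Shift inequality.** If $\mathcal B=-\mathcal B$, then $\mathbb P(c\in\psi+\mathcal B)\ge e^{-\|\psi\|_{\mathcal H}^2/2}\,\mathbb P(c\in\mathcal B)$.

Direct differentiation of the two kernels gives, for unit vectors $v_1,\dots,v_q$ and $q\le4$,
$$|\partial_{v_1}\cdots\partial_{v_q}k(\|x\|)|\le C(1+\|x\|)^4k(\|x\|),\qquad|(\log k)'(r)|\le C\Lambda/R\quad(r\le4R).\tag{4}$$

A measure $\nu_1$ attains the minimum in Definition 3.2 exactly when its potential $\int e^{-(x-y)^2/2}\nu_1(dy)$ is at least its energy throughout $[-b,b]$. Equality then holds on its support (Adler et al., 2014, Theorem 4.3). The potential is analytic and nonconstant, so the support is finite. It has at least two points because $\kappa>1$.

For $b\le1$, the uniform measure on $\{\pm b\}$ has the even, log-concave potential $e^{-(x^2+b^2)/2}\cosh(bx)$. It therefore meets the criterion, which gives the stated formula for $\kappa$.

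Let $\nu=\nu_1^{\otimes d}$, where $\nu_1$ is a minimizer for the RBF kernel and is uniform on $\{\pm b\}$ for the Matérn kernel. Let $\theta(t)$ be the norm of the integral operator on $L^2(\nu)$ with kernel $k(t\|z-z'\|)$.

**Lemma A.2.** *There is a smooth function $\phi$ with $\phi(1)=1$ and $\phi'(1)>0$ such that $\log\theta(t)=-(\phi(t)+o(1))\Lambda$, uniformly for $t\in[\frac12,\frac32]$.*

*Proof.* For the RBF kernel, $\theta(t)=\theta_1(t)^d$, where $\theta_1(t)$ is the Perron eigenvalue of a finite symmetric matrix with positive entries. At $t=1$ the constant function is an eigenfunction, so $\theta_1(1)=1/\kappa$.

If $b$ is fixed, $\theta_1$ is smooth. Its derivative is negative because the off-diagonal entries have negative derivatives and the Perron vector is positive. Take $\phi=\log\theta_1/\log\theta_1(1)$. If $b\to0$, then $\theta_1(t)=(1+e^{-2t^2b^2})/2$, and $\phi(t)=t^2$.

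For the Matérn kernel, symmetry gives $\theta(t)=\mathbb E\,k(2tb\sqrt B)$ with $B\sim\mathrm{Bin}(d,\frac12)$. We have $\mathbb P(|B/d-\frac12|>\varepsilon)\le2e^{-2\varepsilon^2d}$, while $\Lambda=O(\sqrt d)$ and $\log k(r)\sim-\sqrt5r$. Hence $\phi(t)=t$. ∎

We repeatedly use the following fact. If vectors $\varphi_z$ in a Hilbert space satisfy $|\langle\varphi_z,\varphi_{z'}\rangle|\le M(z,z')$ for a symmetric kernel $M$, then
$$\int|\langle\xi,\varphi_z\rangle|^2\,\nu(dz)\le\|M\|_{L^2(\nu)\to L^2(\nu)}\,\|\xi\|^2.\tag{5}$$
Indeed, the best constant is the norm of the Gram operator, which $M$ dominates entrywise. Also $\|M\|\le\max_z\int M(z,z')\,\nu(dz')$.

**Lemma A.3.** *There is a constant $C_1>0$ such that, uniformly in $\beta\in[0,1]$ and $g\in\mathcal H^m$,*
$$\int\sup_{\|x-z\|\le\beta R}[g](x)^2\,\nu(dz)\le e^{-(1-C_1\beta-o(1))\Lambda}\,\|g\|_{\mathcal H}^2 .$$

*Proof.* Fix a component $g_i$ and an order $q\le2$. For each $z$, choose a point $x^z$ within $\beta R$ of $z$ and a unit vector $v_z$ that maximize $|\partial_{v_z}^qg_i(x^z)|$. By (4), the Gram entries of these derivative functionals are bounded in modulus by
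$$d^{O(1)}k(\|x^z-x^{z'}\|)\le d^{O(1)}e^{C_1\beta\Lambda}\,k(\|z-z'\|).$$
Apply (5) and Lemma A.2, and sum over $i$ and $q$. ∎

### A.2 Technical Lemmas

Set $h=\min(\tau,1)/2$ and $s=h\min(\gamma,1)/d^2$, so that $1/s=d^{O(1)}$. Call $x$ a *defect* of a function $u$ if
$$\|u(x)-he_1\|^2+\|\nabla u_1(x)\|^2\le s^2 .$$

**Lemma A.4.** *There is a sequence $\beta_d\to0$ such that $c$ has a defect in $\beta_d\mathcal X$ with probability $1-o(1)$.*

*Proof.* Let $F(x)=(c(x),\nabla c_1(x))$, whose covariance is $\operatorname{diag}(I_m,\mathbb ES\cdot I_d)$. Let $K\subset\mathbb R^{m+d}$ be the ball of radius $s$ about $(he_1,0)$. Then
$$\pi_0:=\mathbb P(F(x)\in K)\ge C^{-d}\operatorname{vol}(K).$$

By (4), the cross-covariance of $F(x)$ and $F(y)$ has norm at most $d^{-2}$ once $r=\|x-y\|\ge r_0$. Here $r_0=C\sqrt{\log d}$ for the RBF kernel and $r_0=C\log d$ for the Matérn kernel. In both cases $r_0=o(R)$. Put $\beta_d=\sqrt{r_0/R}$.

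For $r\ge r_0$, compare the joint Gaussian density with the product density. The determinants have ratio $1+o(1)$. The quadratic forms differ by $o(1)$ on $K\times K$, since points of $K$ have norm at most $2$. Hence
$$\mathbb P(F(x),F(y)\in K)\le(1+o(1))\pi_0^2.$$

For $r<r_0$, consider the $d-1$ components of $\nabla c_1(y)$ orthogonal to $y-x$. Given $F(x)$, they are independent Gaussians with variance
$$\mathbb ES-\frac{(\mathbb E[Se^{-Sr^2/2}])^2}{\mathbb ES}\ge\frac{\min(r,1)^2}{C}.$$
They lie in a ball of radius $s$ whenever $F(y)\in K$. The $(d-1)$-volume of that ball is at most $d^{O(1)}\operatorname{vol}(K)$. Thus
$$\mathbb P(F(x),F(y)\in K)\le C^d\min(r,1)^{1-d}\,\pi_0^2 .$$

The integral of $\min(\|y\|,1)^{1-d}$ over $\|y\|\le r_0$ is at most $(Cr_0/\sqrt d)^d$. The volume of $\beta_d\mathcal X$ is $(2\beta_dR/\sqrt d)^d$. So the volume $V$ of the defects in $\beta_d\mathcal X$ satisfies
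$$\frac{\mathbb EV^2}{(\mathbb EV)^2}\le1+o(1)+\Big(\frac{Cr_0}{\beta_dR}\Big)^d=1+o(1).$$
The claim follows from $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$. ∎

For a function $u$, let $Z_u$ be the set of $z\in\operatorname{supp}\nu$ such that $u$ has a defect in the subcube $(1-\beta_d)z+\beta_d\mathcal X$. Let $x^z$ be such a defect for $z\in Z_u$, and put $x^z=z$ otherwise. In either case
$$x^z\in\mathcal X,\qquad\|x^z-z\|\le2\beta_dR.$$

Let $\mathcal G$ be the set of $u$ with $[u]\le d$ on $\mathbb B$ and $\nu(Z_u)\ge1/2$. Lemmas A.1 and A.4, stationarity and Markov's inequality give $\mathbb P(c\in\mathcal G)\to1$.

**Lemma A.5.** *If $u\in\mathcal G$ and $c=u+g$ satisfies (2), then $\|g(x^z)\|+\|\nabla g(x^z)\|>s$ for every $z\in Z_u$.*

*Proof.* Otherwise, at $x^z$ we have $\|c-he_1\|\le2s$, $\|\nabla c_1\|\le2s$ and $\|\nabla c\|\le d+1$. It follows that $h/2\le\|c\|\le\tau$ and
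$$\|\nabla c^\top c\|\le h\|\nabla c_1\|+2s\|\nabla c\|\le2s(d+2)<\gamma h/2 .$$
Since $0\in N_{\mathcal X}(x^z)$, this contradicts (2). ∎

Write $\nabla'$ for the gradient in the first $m$ coordinates.

**Lemma A.6.** *There is a function $W$ with $W\ge1$ and $b\sqrt m\,\|\nabla'W\|\le W/2$ on $\mathcal X$, and with $\|x_iW\|_{\mathcal H}^2\le d^{O(1)}e^\Lambda$ for $i\le m$.*

*Proof.* *RBF kernel.* The function $w(t)=\kappa\int e^{-(t-y)^2/2}\nu_1(dy)$ is at least $1$ on $[-b,b]$. Its squared norm in the one-dimensional space is $\kappa$. Let
$$\tilde w(t)=2e^{-t^2/2}\sum_{q=0}^{J}\frac{(t^2/2)^q}{q!}.$$
Both $\tilde w(t)$ and $t\tilde w(t)$ belong to the one-dimensional space. As $J\to\infty$, $\tilde w\to2$ in $C^1$ on compact sets. Since $b$ is bounded, a fixed $J$ gives $\tilde w\ge1$ and $|\tilde w'|\le1/(2mb)$ on $[-b,b]$. Take
$$W(x)=\prod_{i\le m}\tilde w(x_i)\prod_{i>m}w(x_i).$$
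The space $\mathcal H$ is a tensor product, so $\|x_iW\|_{\mathcal H}^2\le C\kappa^{d-m}$.

*Matérn kernel.* Let $s_0=\sqrt{5/2}/R$ and $I=[s_0/2,s_0]$. Take
$$W(x)=e^{s_0R^2/2}\,\mathbb E\big[e^{-S\|x\|^2/2}\,\big|\,S\in I\big].$$
On $\mathcal X$ we have $W\ge1$ and $b\sqrt m\|\nabla'W\|\le s_0mb^2W=o(W)$. The function $x_iW$ has the form (1) with
$$\xi=-\mathrm iG_iS^{-1/2}\,\mathbf 1_{S\in I}\,e^{s_0R^2/2}/\mathbb P(S\in I).$$
The $\chi_5^2$ density gives $\mathbb P(S\in I)\ge e^{-5/(2s_0)}/C$, using $R\ge1/2$. Since $s_0R^2=5/(2s_0)=\Lambda/2$, we obtain $\mathbb E|\xi|^2\le CRe^\Lambda$. ∎

### A.3 Proof of Theorem 5.3

*Part 1.* Let $A=2d/b+2(d+\gamma)$ and $\psi_i=Ax_iW$ for $i\le m$. We claim that $c=\psi+u$ satisfies (2) with $\tau=\infty$ whenever $[u]\le d$.

The component $c_i$ is positive on the face $x_i=b$ and negative on the face $x_i=-b$. Hence $v=-(c(x),0)\in\mathbb R^d$ lies in the tangent cone of $\mathcal X$ at $x$. For $\zeta\in N_{\mathcal X}(x)$ we have $\langle\zeta,v\rangle\le0$, so
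$$\|\nabla c^\top c+\zeta\|\,\|c\|\ge-\langle\nabla c^\top c,v\rangle=c^\top(\nabla'c)\,c .$$
With $x'=(x_1,\dots,x_m)$,
$$\nabla'c=A\big(WI_m+x'(\nabla'W)^\top\big)+\nabla'u.$$
By Lemma A.6, $c^\top(\nabla'c)c\ge(AW/2-d)\|c\|^2\ge\gamma\|c\|^2$. This proves the claim.

The shift inequality and Lemma A.1 now give $\mathbb P(\mathcal R)\ge\frac12e^{-\|\psi\|_{\mathcal H}^2/2}$, and $\|\psi\|_{\mathcal H}^2\le d^{O(1)}e^\Lambda$.

*Part 2.* Suppose $u\in\mathcal G$ and $u+g$ satisfies (2). Lemma A.5 and Lemma A.3 with $\beta=2\beta_d$ give
$$s^2/2\le e^{-(1-o(1))\Lambda}\|g\|_{\mathcal H}^2.$$
Thus $\|g\|_{\mathcal H}^2\ge e^{(1-o(1))\Lambda}$, uniformly in $u$ and $g$. Borell's inequality yields $\mathbb P(\mathcal R)\le\exp(-e^{(1-o(1))\Lambda})$. Part 1 gives the matching bound. ∎

### A.4 Proof of Theorem 5.4

Apply Borell's inequality with $t^2=4\log(1/\mathbb P(\mathcal R))$ and divide by $\mathbb P(\mathcal R)$. With $\mathbb Q$-probability at least $1-\mathbb P(\mathcal R)$,
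$$c=u+g,\qquad u\in\mathcal G,\qquad\|g\|_{\mathcal H}^2\le e^{(1+o(1))\Lambda}.\tag{6}$$
The rest of the proof is deterministic.

By Lemma A.3 with $\beta=0$, some $z_0\in\mathcal X$ has $[c](z_0)\le e^{o(\Lambda)}$. This proves the bound on the minimum.

By Lemma A.5, there are a component $g_i$ and an operator $D\in\{\mathrm{id},\partial_1,\dots,\partial_d\}$ with
$$\int|Dg_i(x^z)|^2\,\nu(dz)\ge\frac{s^2}{4m(d+1)}=e^{-o(\Lambda)}.\tag{7}$$
So $g_i$ nearly attains the bound of Lemma A.3. We show that it must then grow as the points $x^z$ move toward the origin.

*Step 1: removing high frequencies.* Represent $g_i$ by (1) with $\mathbb E|\xi|^2=\|g_i\|_{\mathcal H}^2$. Split it as $g^{\rm lo}+g^{\rm hi}$ according to whether $S\le s_1$ or $S>s_1$. For the RBF kernel take $s_1=1$, so that $g^{\rm hi}=0$. For the Matérn kernel take $s_1=64\Lambda/R^2$. In both cases $s_1\le1$ and $s_1R^2\le C\Lambda$.

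In the Matérn case, consider the functionals $\xi\mapsto Dg^{\rm hi}(x)$ at two points a distance $r$ apart. Their Gram entry has modulus at most
$$\mathbb E\big[\mathbf 1_{S>s_1}(1+S+S^2r^2)e^{-Sr^2/2}\big]\le Ce^{-s_1r^2/4}.$$
For each $z$, Hoeffding's inequality gives $\|z-z'\|\ge1.2R$ outside a set of $z'$ of $\nu$-measure $e^{-d/C}$. For such pairs, and for $t\in[\frac12,1]$, we have $t\|x^z-x^{z'}\|\ge R/2$. The row integrals of the Gram kernel are therefore at most $Ce^{-4\Lambda}$. By (5) and (6),
$$\Big(\int|Dg^{\rm hi}(tx^z)|^2\,\nu(dz)\Big)^{1/2}\le e^{-\Lambda}\qquad(\tfrac12\le t\le1).\tag{8}$$

*Step 2: a complex majorant.* Since $S\le s_1$, formula (1) extends $g^{\rm lo}$ to an entire function. Define the holomorphic map
$$F(t)=\big(Dg^{\rm lo}(tx^z)\big)_z\in L^2(\nu;\mathbb C),\qquad t=t_1+\mathrm it_2,\quad|t-1|\le\tfrac12.$$
The Gram entry for evaluation at $tx$ and $ty$ is
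$$\mathbb E\Big[\mathbf 1_{S\le s_1}\exp\Big(-\tfrac S2\sum_q(tx_q-\bar ty_q)^2\Big)\Big].$$
The real part of the sum is $t_1^2\|x-y\|^2-t_2^2\|x+y\|^2$. For $x,y\in\mathcal X$, applying $D$ in both variables multiplies the integrand by a bounded factor.

The Gram entries for $F(t)$ are thus at most $Ce^{2s_1R^2t_2^2}\,k(t_1\|x^z-x^{z'}\|)$ in modulus. By (4), replacing $x^z,x^{z'}$ with $z,z'$ costs a factor $e^{o(\Lambda)}$. Put $\alpha=\phi'(1)$. Then (5), (6) and Lemma A.2 give
$$\frac2\Lambda\log\|F(t)\|\le1-\phi(t_1)+Ct_2^2+o(1)\le\alpha\operatorname{Re}(1-t)+C|1-t|^2+o(1).\tag{9}$$

*Step 3: the two-constants theorem.* The function
$$U(\zeta)=\frac2\Lambda\log\|F(1-\zeta)\|-\alpha\operatorname{Re}\zeta$$
is subharmonic. Fix $\varepsilon\in(0,\frac14)$. By (9), $U\le C\varepsilon^2+o(1)$ on $|\zeta|\le2\varepsilon$, with $C$ independent of $\varepsilon$. By (7) and (8), $U(0)\ge-o(1)$.

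Suppose that $\max_{\mathcal X}|Dg_i|\le e^{\alpha\varepsilon\Lambda/4}$. For real $\zeta\in[\varepsilon,2\varepsilon]$ the points $(1-\zeta)x^z$ lie in $\mathcal X$. Together with (8), this gives $U\le-\alpha\varepsilon/2+o(1)$ on that segment.

Consider the slit disc $\{|\zeta|<2\varepsilon\}\setminus[\varepsilon,2\varepsilon)$, and let $\omega>0$ be the harmonic measure of the slit seen from $0$. By scaling, $\omega$ does not depend on $\varepsilon$. The two-constants theorem (Ransford, 1995, Section 4.3) says that a subharmonic function bounded above by $M_1$ on the disc and by $M_2$ on the slit is at most $(1-\omega)M_1+\omega M_2$ at $0$. Hence
$$U(0)\le C\varepsilon^2-\omega\alpha\varepsilon/2+o(1).$$
For a small fixed $\varepsilon$ this contradicts $U(0)\ge-o(1)$.

Therefore $\max_{\mathcal X}|Dc_i|\ge e^{\alpha\varepsilon\Lambda/4}-d$. If $D$ is a derivative, this bounds $\max_{\mathcal X}\|\nabla c\|$ directly. If $D=\mathrm{id}$, apply the mean value theorem between the maximizer and $z_0$, whose distance is at most $2R$. In either case the theorem holds with $a=\alpha\varepsilon/8$. ∎

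### A.5 Proof of Theorem 5.5

Choose $\beta\in(0,\frac13]$ with $(3+6C_1)\beta\le a/2$, and put $N=e^{\beta\Lambda}$ and $Y=e^{3C_1\beta\Lambda}$. Draw $z\sim\nu$ independently of everything else, and start at $x^{(1)}=(1-\beta)z$. The following statements hold together with probability $1-o(1)$.

1. The conclusion of Theorem 5.4 holds, so $\eta_j\le e^{-2a\Lambda}$.
2. Within distance $3\beta R$ of $z$, both $[f]$ and $[c]$ are at most $Y/2$. This follows from Lemma A.1, (6), Lemma A.3 and Markov's inequality.
3. The first $(m+1)N$ noise variables are at most $d$ in absolute value.
4. The projection $\Pi$ onto $\ker\nabla c(x^{(1)})$ satisfies $\|\Pi\nabla f(x^{(1)})\|^2\ge3d/4$. Indeed, $f$ is independent of $(c,z)$ under $\mathbb Q$, the kernel has dimension at least $d-m$, and $\mathbb ES\ge1$.

By averaging, we may fix a deterministic $z$ for which they still hold with probability $1-o(1)$.

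We show by induction that all iterates stay within $e^{-a\Lambda}$ of $x^{(1)}$. While this holds, all queries lie within $3\beta R$ of $z$, so all observations are bounded by $Y$. A posterior mean $\mu$ with kernel matrix $\mathbf K$ and data $y$ satisfies
$$\|\mu\|_{\mathcal H}^2=y^\top(\mathbf K+\sigma^2I)^{-1}\mathbf K(\mathbf K+\sigma^2I)^{-1}y\le\frac{\|y\|^2}{4\sigma^2}\le\frac{NY^2}{4\sigma^2}.$$
Its values and gradients are at most $C\|\mu\|_{\mathcal H}$ in norm. Since $\rho_j\le N$, the bracket in (3) has norm at most $CN^2Y^2$. The same bound holds for exact values and gradients.

Projection is nonexpansive, and there are at most $N$ steps. The total displacement is therefore at most
$$CN^3Y^2e^{-2a\Lambda}\le Ce^{-3a\Lambda/2}\le e^{-a\Lambda},$$
which closes the induction.

The point $x^{(1)}$ is at distance at least $\beta b\ge\beta/(2\sqrt d)$ from the boundary. Hence $N_{\mathcal X}(x^{(j)})=\{0\}$ for every $j$. For $\|\lambda\|\le e^{a\Lambda/2}$, statements 2 and 4 give
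$$\begin{aligned}\sqrt{r_s(x^{(j)},\lambda)}&\ge\|\nabla f(x^{(1)})+\nabla c(x^{(1)})^\top\lambda\|-(1+\|\lambda\|)\,Ye^{-a\Lambda}\\&\ge\sqrt{3d/4}-o(1).\end{aligned}$$
Finally, $\|\rho_jc(x^{(j+1)})\|\le NY\le e^{a\Lambda/2}$. ∎

### A.6 Proof of Theorem 5.7

*Part 1.* Let $\Delta$ be the distance between two independent uniform points of $\mathcal X$, and let
$$\mathcal E=\mathbb E\big[(1-k(\Delta)^2)^{-p}\big].$$
The joint density of $(c(x),c(y))$ is at most $(2\pi)^{-m}(1-k(\|x-y\|)^2)^{-p}$. The density of $c(x)$ is at least $(2\pi)^{-m/2}e^{-\varepsilon^2/2}$ on the ball of radius $\varepsilon$. The second moment method for the volume of $\{\|c\|\le\varepsilon\}$ gives
$$\mathbb P\big(\min_{\mathcal X}\|c\|\le\varepsilon\big)\ge e^{-\varepsilon^2}/\mathcal E.$$
Letting $\varepsilon\downarrow0$, we see that it suffices to prove $\mathcal E\le1+o(1)$.

On $\{\Delta\ge\log d\}$ the integrand is $1+o(1)$. Everywhere it is at most $C^p\min(\Delta,1)^{-2p}$. Comparing volumes in the two groups of coordinates gives
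$$\mathbb P(\Delta\le r)\le\Big(\frac{Cr}{\sqrt d}\Big)^p\min\Big\{1,\Big(\frac{Cr\sqrt d}{C_0}\Big)^{3p}\Big\},$$
with $C$ independent of $C_0\ge1$. The range $1\le\Delta<\log d$ thus contributes at most $(C\log d/\sqrt d)^p=o(1)$.

Since $\min(1,t^{3p})\le t^{p+1}$, we also have $\mathbb P(\Delta\le r)\le\sqrt d\,(C/C_0)^pr^{2p+1}$. Integration by parts bounds the contribution of $\Delta<1$ by $d^{O(1)}(C/C_0)^p$. This is $o(1)$ for a large constant $C_0$, which we now fix.

*Part 2, Step 1: a fixed ball rarely contains a nearly feasible point.* Put $\varepsilon=C_0/\sqrt d$ and fix $y\in\mathcal X$. Write
$$c(x)=k(\|x-y\|)\,c(y)+\check c(x),$$
where $\check c$ is independent of $c(y)$. Let $M=\sup_{\|x-y\|\le2\varepsilon}\|\check c(x)\|$.

For unit $v\in\mathbb R^m$, the process $\langle v,\check c(x)\rangle$ has standard deviation at most $C\varepsilon$ on this ball. Its $L^2$ increments are at most $C\|x-x'\|+C\varepsilon\|v-v'\|$. Dudley's bound and Gaussian concentration give $(\mathbb EM^m)^{1/m}\le C\varepsilon\sqrt d\le C$.

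If $\|c(x)\|\le2$ somewhere in the ball, then $\|c(y)\|\le2(2+M)$. By independence, this has probability at most
$$\mathbb E\Big[\big(C(2+M)/\sqrt m\big)^m\Big]\le(C/d)^p.$$

Take a maximal $\varepsilon$-separated subset of $[0,1]^p\times\{0\}$. The balls of radius $2\varepsilon$ about its points cover $\mathcal X$. Any ball of radius $r\ge5\varepsilon$ meets at most $(3r/\varepsilon)^p$ of them. Choose $r=a_1\sqrt d$ with $a_1>0$ small. Then, for every $z\in\mathbb R^d$,
$$\mathbb P\big(\exists x\in\mathcal X:\ \|x-z\|\le r,\ \|c(x)\|\le2\big)\le(Ca_1)^p\le e^{-p}.\tag{10}$$

*Step 2: distant observations have little effect.* We may assume $n\ge1$. Condition on $f$, on its observation noise, and on the algorithm's randomness. Let $z^{(1)},\dots,z^{(n)}$ be the queries and put $z^{(n+1)}=\hat x$. Define
$$A_j=\{x\in\mathcal X:\ \|x-z^{(j)}\|\le r,\ \ \|x-z^{(l)}\|>r\text{ for all }l<j\}.$$
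The output lies in $\bigcup_jA_j$, and $A_j$ is determined by the first $j-1$ evaluations.

Condition on those evaluations. Let $y_i$ be the data for $c_i$, let $\Sigma=\mathbf K+\sigma^2I$, and let $k_x$ be the vector of covariances between $x$ and the queried points. By Matheron's rule (Wilson et al., 2020), the conditional law of $c$ is that of
$$c_i^0(x)+k_x^\top\Sigma^{-1}(y_i-y_i^0),\qquad i\le m.$$
Here $c^0$ is a fresh prior sample, and $y^0$ holds its noisy values at the same points.

Set $T_j=\sum_iy_i^\top\Sigma^{-1}y_i$, and define $T_j^0$ from $y^0$ in the same way. The quantity $T_j$ is the sum of the squared standardized innovations. Hence it increases with $j$, and $T_{n+1}\sim\chi^2_{mn}$, even though the queries are adaptive. Conditionally, $T_j^0\sim\chi^2_{m(j-1)}$. Each of $T_{n+1}$ and $T_j^0$ exceeds $8mn$ with probability at most $e^{-mn}\le e^{-p}$.

For $x\in A_j$ we have $k_x^\top\Sigma^{-1}k_x\le nk(r)^2/\sigma^2$. If $T_j$ and $T_j^0$ are at most $8mn$, the Cauchy–Schwarz inequality bounds the norm of the correction to $c^0(x)$ by
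$$2\sqrt{8m}\;n\,k(a_1\sqrt d)/\sigma.$$
This is at most $1$ for the stated budgets, provided $a_0$ is small.

By (10), on $\{T_j\le8mn\}$ the conditional probability that $A_j$ contains a point with $\|c\|\le1$ is at most $2e^{-p}$. Summing over $j$ gives
$$\mathbb P\big(r_f(\hat x)\le1\big)\le e^{-p}+2(n+1)e^{-p}.$$
This is $o(1)$ once also $a_0\le1/8$. ∎
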